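# Graph-Aided Superlinear Lower Bounds for Non-Adaptive Hypothesis Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypothesis selection asks for a distribution that fits an unknown source nearly as well as the best member of a dictionary of $k$ candidates. A near-linear number of statistical queries suffices when the queries are chosen adaptively. Kamath, Pour, Regehr and Woodruff obtained a non-adaptive algorithm from a dominating set of the Scheffé graph, and left open whether this graph always has a dominating set of size $\tilde O(k)$. This paper gives a negative answer. For every constant threshold, there are $k$ Gaussians with identity covariance whose Scheffé graph has domination number at least $k^{1+\delta}$, where $\delta>0$ depends only on the threshold. The same bound holds for every randomized non-adaptive algorithm that uses arbitrary bounded queries with tolerance proportional to the target error. A refinement shows that no constant approximation factor is attainable with $k\,\mathrm{polylog}(k)$ non-adaptive queries, even at tolerance $1/\mathrm{polylog}(k)$. The main ingredient is a set of $k$ points that determines $k^{1+\delta}$ pairwise nearly orthogonal directions.

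## 1 Introduction

Choosing among finitely many candidate distributions is a basic step in density estimation (Yatracos, 1985; Devroye and Lugosi, 2001). Given a dictionary $\mathcal H$ of $k$ distributions and access to an unknown distribution $p$, the learner must approximate $p$ nearly as well as the best member of $\mathcal H$ does. The classical minimum distance estimator evaluates one test for every pair of candidates. This is expensive when each test has its own cost, as happens under local differential privacy.

Gopi et al. (2020) showed that $\tilde O(k)$ statistical queries suffice for a constant approximation factor if $O(\log\log k)$ rounds of interaction are allowed. They also gave a one-round algorithm with $k$ queries for the case $p\in\mathcal H$, and asked how the number of queries, their tolerance and the number of rounds are related. For general $p$, Kamath et al. (2025) reduced the one-round cost to $\tilde O(k^{3/2})$. Their algorithm queries a dominating set of the *Scheffé graph*, which records when the test for one pair of candidates also separates another pair. They observed that an $\tilde O(k)$ bound on its domination number would give a near-optimal non-interactive private algorithm, and reported weak empirical evidence for such a bound.

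A related idea appears in multi-kernel learning. Ghari and Shen (2021) compute pairwise $L^2$ similarities within a dictionary before any data arrive. They turn these similarities into a directed feedback graph and explore the dictionary through a dominating set. This paper studies a similar graph for a dictionary of *comparisons* between hypotheses. Small pairwise similarity forces small out-neighborhoods, and hence large dominating sets. The difficulty is to generate many more than $k$ dissimilar comparisons from only $k$ hypotheses, since their differences span at most $k-1$ dimensions.

Theorem 3 supplies such a dictionary. Theorem 4 then shows that the Scheffé graph can have domination number $k^{1+\delta}$ at any constant threshold, and that neither other tests nor randomization avoids this cost. Theorem 5 refines the comparisons and excludes near-linear query complexity at inverse-polylogarithmic tolerance. These results concern queries. They do not determine the sample complexity of unrestricted locally private protocols.

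## 2 Preliminaries

A *test* is a measurable function $T$ with values in $[-1,1]$, and $\langle p,T\rangle=\int T\,dp$. A *non-adaptive algorithm with $M$ queries and tolerance $\tau$* knows $\mathcal H$ and chooses $M$ tests, possibly at random. For each chosen test it receives a number within $\tau$ of $\langle p,T\rangle$. It then outputs a distribution $\hat q$, which need not belong to $\mathcal H$. The algorithm is *$(C,\alpha)$-accurate* if, for every $p$ and every valid way of answering,

$$\|\hat q-p\|_1\le C\min_{q\in\mathcal H}\|q-p\|_1+\alpha \tag{1}$$

with probability at least $2/3$.

A family $\mathcal T$ of tests is *$\phi$-separating* if

$$\max_{T\in\mathcal T}|\langle q-q',T\rangle|\ge\phi\|q-q'\|_1\qquad\text{for all }q,q'\in\mathcal H. \tag{2}$$

The nodes of the *$\phi$-Scheffé graph* are the pairs of hypotheses. There is an arc from $\{q_1,q_2\}$ to $\{q,q'\}$ when $T=\operatorname{sign}(q_1-q_2)$ satisfies $|\langle q-q',T\rangle|\ge\phi\|q-q'\|_1$. Every dominating set therefore gives a $\phi$-separating family of at most the same size.

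Let $\gamma=\mathcal N(0,I)$, and let $\Lambda_a$ be the density of $\mathcal N(a,I)$ with respect to $\gamma$. Two elementary facts will be used:

$$\mathbb E_\gamma[\Lambda_a\Lambda_{a'}]=e^{\langle a,a'\rangle},\qquad \|\mathcal N(a,I)-\mathcal N(a',I)\|_1\ge\tfrac12\|a-a'\|\quad\text{if }\|a-a'\|\le1. \tag{3}$$

The construction also uses one result on Reed–Muller codes. Sets are added by symmetric difference, and a *flat* is an affine subspace. Fix integers $1\le\ell<m$. Call $y\subseteq\mathbb F_2^m$ *null* if every polynomial of degree at most $\ell$ sums to zero over $y$. Let $\operatorname{dist}(y)$ be the least size of a set $y'$ for which $y+y'$ is null. There is an absolute constant $\epsilon_1>0$ such that, for a uniformly random flat $F$ of codimension $\ell$,

$$\Pr_F\big[\,|y\cap F|\text{ is odd}\,\big]\ge\min\{2^{-\ell-1}\operatorname{dist}(y),\ \epsilon_1\}. \tag{4}$$

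This is Theorem 1 of Bhattacharyya et al. (2010) for degree $m-\ell-1$, because the null sets form the Reed–Muller code of that degree.

## 3 Hypothesis Selection with a Feedback Graph

This section first relates query complexity to similarities between comparisons. It then describes a dictionary with many dissimilar comparisons and derives the polynomial lower bound.

### 3.1 Feedback Graph Construction

Let $E$ be a finite set of comparisons. Each $e\in E$ is a pair of distributions $(p_e,p'_e)$, and $w_e$ denotes the density of $p'_e-p_e$ with respect to $\gamma$. The *similarity* of $e$ and $e'$ is $\mathbb E_\gamma[w_ew_{e'}]$. When the norms are equal, it carries the same information as the squared $L^2$ distance, which is the measure that Ghari and Shen (2021) use for kernels.

The *feedback graph at tolerance $\tau$* has an arc from a test $T$ to a comparison $e$ whenever $|\langle p'_e-p_e,T\rangle|\ge2\tau$. Consider the following conditions.

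**(as1)** For each $e$, no distribution $\hat q$ satisfies (1) for both $p=p_e$ and $p=p'_e$.

**(as2)** $\mathbb E_\gamma[w_e^2]\le B$ for each $e$.

**(as3)** $|\mathbb E_\gamma[w_ew_{e'}]|\le2\tau^2$ whenever $e\ne e'$.

The next two lemmas put the standard correlation argument for statistical queries (Szörényi, 2009; Feldman et al., 2017) in graph form.

**Lemma 1.** *Under (as2) and (as3), every test has at most $B/(2\tau^2)$ out-neighbors.*

*Proof.* Suppose that $T$ has $J$ out-neighbors. Sum their functions $w_e$ with the signs of $\mathbb E_\gamma[Tw_e]$. Since $|T|\le1$, the Cauchy–Schwarz inequality gives

$$(2\tau J)^2\le\mathbb E_\gamma\Big[\big(\textstyle\sum_e\pm w_e\big)^2\Big]\le JB+2\tau^2J^2.\qquad\square$$

**Lemma 2.** *Under (as1)–(as3), a $(C,\alpha)$-accurate non-adaptive algorithm with tolerance $\tau$ makes at least $2\tau^2|E|/(3B)$ queries. Accuracy is needed only on the inputs $p_e$ and $p'_e$.*

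*Proof.* Fix $e$. On either input, answer a test that has no arc to $e$ by $\frac12\langle p_e+p'_e,T\rangle$, and answer all other tests exactly. These answers are valid.

Run the algorithm on both inputs with the same random seed. If no chosen test has an arc to $e$, the outputs coincide, and by (as1) at most one run succeeds. The two success probabilities sum to at least $4/3$. Hence some chosen test has an arc to $e$ with probability at least $1/3$. Summing over $e$ and applying Lemma 1 gives $MB/(2\tau^2)\ge|E|/3$. $\square$

### 3.2 Dictionary Construction

The hypotheses will be Gaussians. For nearby means, the similarity of two comparisons is governed by the angle between the corresponding differences of means.

A *$\rho$-system* is a finite graph $(V,E)$, with oriented edges and a Euclidean unit vector $x_v$ at each vertex, that has two properties:

- Every edge $e=(u,v)$ has the same length $\|x_v-x_u\|=\sigma$, where $3\rho/4\le\sigma^2\le\rho$.
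- The directions $\xi_e=(x_v-x_u)/\sigma$ satisfy $|\langle\xi_e,\xi_{e'}\rangle|\le\rho$ for all $e\ne e'$.

**Theorem 3.** *There is an absolute constant $A$ such that the following hold for every $\rho\in\{1/2,1/4,1/8,\dots\}$.*

*(i) For all sufficiently large $k$, there is a $\rho$-system with at most $k$ vertices and at least $\frac14k^{1+\delta_0}$ edges, where $\delta_0=\exp(-\rho^{-A})$.*

*(ii) If $b\ge1$ is an integer and $\log_2k\ge(b/\rho)^{A\log_2(1/\rho)}$, there is a $\rho$-system with at most $k$ vertices and at least $\frac14 2^bk$ edges.*

*Proof.* See Appendix A. $\square$

The system is a cover of a base graph of large degree. A vertex of the cover remembers certain low-degree parities of a path that leads to it, and its vector lists these parities as signs. Edges over different base edges change nearly disjoint sets of signs. Edges over the same base edge differ by a cycle, and (4) shows that this cycle makes their signs nearly uncorrelated. Recording the parities through a code of constant rate keeps the size of the cover polynomial in its degree.

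This combines the homology covers of Arzhantseva et al. (2012) with the passage from locally testable codes to embeddings in Barak et al. (2015) and Gopalan et al. (2014).

### 3.3 Query Complexity Analysis

The following theorem is the main result.

**Theorem 4.** *For every $\phi\in(0,1]$ there is $\delta\ge\exp(-(2/\phi)^{O(1)})$ with the following property. For all sufficiently large $k$ and every $0<\alpha\le\phi^2/500$, there is a dictionary of $k$ Gaussians with identity covariance such that:*

*(i) Every $\phi$-separating family has at least $k^{1+\delta}$ tests. In particular, the $\phi$-Scheffé graph has domination number at least $k^{1+\delta}$.*

*(ii) For every $C$, each $(C,\alpha)$-accurate non-adaptive algorithm with tolerance $\phi\alpha$ makes at least $k^{1+\delta}$ queries. This holds even under the promise $p\in\mathcal H$.*

*Proof.* See Appendix B. $\square$

Some restriction on the tolerance is necessary in part (ii). Under the promise $p\in\mathcal H$, the algorithm of Gopi et al. (2020) uses $k$ queries with tolerance of order $\alpha^2/\log k$. The next section shows that this remedy fails once the promise is removed.

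## 4 Hypothesis Selection with Refined Comparisons

For (as3) to hold at a much smaller tolerance, the similarities must be much smaller. Since $p$ may lie outside $\mathcal H$, both members of a comparison can be perturbed. The perturbation below matches their moments along the direction of the edge, as in Diakonikolas et al. (2017).

Take a $\rho$-system and a scale $\theta>0$. Put $q_v=\mathcal N(\theta x_v,I)$ and $\Delta=\theta\sigma$. Fix an integer $s\ge1$ and a radius $R\ge\Delta$. Markov's polynomial inequality gives

$$|P(\Delta)-P(0)|\le\frac{\Delta s^2}{R}\max_{|t|\le R}|P(t)|\qquad\text{whenever }\deg P\le s.$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\kappa$ on $[-R,R]$, of total variation at most $\Delta s^2/R$, with $\int P\,d\kappa=P(\Delta)-P(0)$ for all such $P$. Taking $P=1$ shows that its positive and negative parts $\kappa_\pm$ have a common mass $\beta\le\Delta s^2/(2R)$. For $e=(u,v)$, define

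$$p_e=\frac{q_u+\int\mathcal N(\theta x_u+t\xi_e,I)\,d\kappa_+(t)}{1+\beta},\qquad p'_e=\frac{q_v+\int\mathcal N(\theta x_u+t\xi_e,I)\,d\kappa_-(t)}{1+\beta}. \tag{5}$$

The feedback graph of these comparisons gives the following bound.

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Let $k$ be sufficiently large and let $s=\lfloor\exp(c\sqrt{\ln\ln k})\rfloor$. There is a dictionary of $k$ Gaussians with identity covariance for which every $(s,s^{-7})$-accurate non-adaptive algorithm with tolerance $2^{-s}$ makes at least $2^sk$ queries.*

*Proof.* See Appendix C. $\square$

Here $s\to\infty$, and $2^s$ exceeds every fixed polynomial in $s$ and $\log k$. Thus no constant approximation factor is attainable with $k\cdot\mathrm{poly}(\log k,1/\alpha)$ non-adaptive queries of tolerance $1/\mathrm{poly}(\log k,1/\alpha)$.

**Comparison with Kamath et al. (2025).** That paper bounds the domination number by $4k^{3/2}\sqrt{\log k}$ at $\phi=1/6$. Its nearly matching lower bound is for abstract digraphs that share a triangle property with Scheffé graphs, and these digraphs are not shown to arise from distributions. Its counterexample to flattening excludes one other proposed method. Theorem 4 applies to actual distributions, to every constant threshold and to all bounded tests. Theorem 5 applies whatever estimator processes the answers.

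**Comparison with Gopi et al. (2020).** Their interactive algorithm attains factor $27$ with $\tilde O(k)$ queries of tolerance proportional to $\alpha$. Theorem 4 shows that removing interaction at this tolerance costs a polynomial factor in $k$. Theorem 5 shows that their one-round guarantee for $p\in\mathcal H$ cannot be extended to general $p$ with only polylogarithmic losses in the number of queries and the tolerance.

## 5 Conclusion

This paper used similarities between comparisons to bound the dominating sets of a feedback graph from below. The Scheffé graph can have domination number $k^{1+\delta}$ at every constant threshold, and the same bound holds for arbitrary non-adaptive queries. After refinement, near-linear query complexity remains impossible at inverse-polylogarithmic tolerance. The exponent $\delta$ obtained here is very small, and its optimal value is not determined. The results also leave open whether a non-interactive locally private protocol can attain a constant factor with $\tilde O(k)$ samples by a method outside this query regime.

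## References

- G. Arzhantseva, E. Guentner and J. Špakula. Coarse non-amenability and coarse embeddings. *Geom. Funct. Anal.*, 2012.
- B. Barak, P. Gopalan, J. Håstad, R. Meka, P. Raghavendra and D. Steurer. Making the long code shorter. *SIAM J. Comput.*, 2015.
- A. Bhattacharyya, S. Kopparty, G. Schoenebeck, M. Sudan and D. Zuckerman. Optimal testing of Reed–Muller codes. *FOCS*, 2010. arXiv:0910.0641.
- L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- I. Dinur, S. Liu and R. Zhang. New codes on high dimensional expanders. *CCC*, 2025.
- M. Ershov and A. Jaikin-Zapirain. Property (T) for noncommutative universal lattices. *Invent. Math.*, 2010.
- M. Fannes, B. Nachtergaele and R. Werner. Finitely correlated states on quantum spin chains. *Comm. Math. Phys.*, 1992.
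- V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM*, 2017.
- W. Gay and F. G. Jeronimo. Constant-query PCPs of length $O(n\log n)$ for Circuit-SAT via code-to-PCP holography. arXiv:2611.37771, 2026.
- P. M. Ghari and Y. Shen. Graph-aided online multi-kernel learning. arXiv:2102.04690, 2021.
- P. Gopalan, S. Vadhan and Y. Zhou. Locally testable codes and Cayley graphs. *ITCS*, 2014.
- S. Gopi, G. Kamath, J. Kulkarni, A. Nikolov, Z. S. Wu and H. Zhang. Locally private hypothesis selection. *COLT*, 2020. arXiv:2002.09465.
- G. Kamath, A. F. Pour, M. Regehr and D. P. Woodruff. Query-efficient locally private hypothesis selection via the Scheffé graph. *NeurIPS*, 2025. arXiv:2509.16180.
- T. Kaufman and I. Oppenheim. Construction of new local spectral high dimensional expanders. *STOC*, 2018.
- S. Kopparty and I. Tamo. Algebraic expander codes. arXiv:2603.24788, 2026.
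- F. Lazebnik and V. Ustimenko. Explicit construction of graphs with an arbitrary large girth and of large size. *Discrete Appl. Math.*, 1995.
- H. Randriambololona. Asymptotically good binary linear codes with asymptotically good self-intersection spans. *IEEE Trans. Inf. Theory*, 2013.
- M. Sipser and D. Spielman. Expander codes. *IEEE Trans. Inf. Theory*, 1996.
- B. Szörényi. Characterizing statistical query learning: simplified notions and proofs. *ALT*, 2009.
- Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.

## A Proof of Theorem 3

The proof uses four intermediate lemmas. Lemmas 6 and 7 turn a suitable code into a $\rho$-system, and Lemmas 8 and 9 construct the code.

Let $n$ be the least power of two with $n\ge\max\{32/\rho^2,1/\epsilon_1\}$, and set

$$\ell=2\log_2n,\qquad\varepsilon=2^{-\ell}=n^{-2},\qquad\zeta=\rho/4.$$

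In particular, $\ell\ge14$ and $\varepsilon\le\rho/4$. For an integer $b\ge1$, put $Q=2^b$ and $m=2nb$.

### A.1 The local graph

Consider the $\mathbb F_Q$-algebra generated by noncommuting letters $X,Y$, in which $X^2=Y^2=0$ and all words of length greater than $n$ vanish. The elements

$$g=1+\sum_{\omega}g_\omega\,\omega,$$

where $\omega$ ranges over the $2n$ nonempty alternating words, form a group $\Gamma$. As a set, identify $\Gamma$ with $\mathbb F_Q^{2n}=\mathbb F_2^m$.

Let $\Gamma_X=\{1+aX:a\in\mathbb F_Q\}$, and define $\Gamma_Y$ likewise. The *local graph* is bipartite, with one edge $g$ joining the cosets $g\Gamma_X$ and $g\Gamma_Y$ for each $g\in\Gamma$. It is a variant of the graphs of Lazebnik and Ustimenko (1995). An edge set is *even* if every vertex has even degree in it.

**Lemma 6.** *If an even set $y\subseteq\Gamma$ is not null, then $\operatorname{dist}(y)>n$.*

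*Proof.* A cycle of length $j$ gives an identity $(1+a_1W_1)\cdots(1+a_jW_j)=1$, where the letters $W_i$ alternate and all $a_i$ are nonzero. If $j\le n$, the coefficient of $W_1\cdots W_j$ on the left is $a_1\cdots a_j\ne0$. The girth therefore exceeds $n$.

Label the coset $g\Gamma_X$ by $\lambda(g)=g(1+g_XX)$, its unique element with zero $X$-coefficient. The map $\lambda$ has degree at most two over $\mathbb F_2$.

Suppose that $|y'|\le n$ and $y+y'$ is null. For every polynomial $f$ of degree at most $\ell/2$,

$$\sum_{g\in y'}f(\lambda(g))=\sum_{g\in y}f(\lambda(g))=0, \tag{6}$$

where the second equality holds because $y$ is even.

Let $O$ be the set of labels of the $X$-vertices that have odd degree in $y'$. Then $|O|\le2^{\ell/2}$. If $O$ is nonempty, repeatedly split it by a nonconstant binary coordinate and keep the smaller part. This produces a flat of codimension at most $\ell/2$ that contains exactly one point of $O$. The indicator of this flat contradicts (6), so $O$ is empty.

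The same argument applies to the $Y$-vertices. Thus $y'$ is even and has at most $n$ edges. The girth bound forces $y'=\emptyset$, so $y$ is null. $\square$

### A.2 From a code to a system

Let $\mathcal C\subseteq\mathbb F_Q^N$ be a linear code that contains the all-ones word. Words are multiplied coordinatewise, and $\mathcal C^j$ denotes the span of the products of $j$ codewords. Call $\mathcal C$ *robust* if, for all $i_1,\dots,i_\ell\in\{0,\dots,b-1\}$, every nonzero word of

$$\operatorname{span}\big\{f_1^{2^{i_1}}\cdots f_\ell^{2^{i_\ell}}:\ f_1,\dots,f_\ell\in\mathcal C^n\big\} \tag{7}$$

has at most $\zeta N$ zeros.

**Lemma 7.** *If $\mathcal C$ is robust and $\log_2k\ge2Nm^\ell$, there is a $\rho$-system with at most $k$ vertices and at least $k|\mathcal C|/4$ edges.*

*Proof.* **The base graph.** Let $\Gamma(\mathcal C)\subseteq\Gamma^N$ consist of the elements with $g_\omega\in\mathcal C^{|\omega|}$ for every $\omega$. It is closed under multiplication, so it is a subgroup. The *base graph* is its coset graph with respect to $\{1+aX:a\in\mathcal C\}$ and $\{1+aY:a\in\mathcal C\}$. This graph is simple, bipartite and $|\mathcal C|$-regular.

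For each coordinate $P\in[N]$, the evaluation $g\mapsto g(P)$ induces a homomorphism to the local graph. For a set $y$ of base edges, let $y_P$ consist of the local edges that have an odd number of preimages in $y$. If $y$ is even, so is $y_P$. Call $y$ *invisible* if every $y_P$ is null.

Robustness has two consequences.

(a) Distinct base edges agree on at most $\zeta N$ coordinates. Indeed, they differ in some coefficient by a nonzero word of $\mathcal C^n$.

(b) If $y$ is not invisible, then $y_P$ is non-null for at least $(1-\zeta)N$ coordinates.

To see (b), note that the binary affine functions on $\Gamma$ have the same $\mathbb F_Q$-span as the constant $1$ and the functions $g_\omega^{2^i}$. Allow the empty word, with $g_\emptyset=1$. Then $y_P$ is null exactly when all the vectors

$$\sum_{g\in y}g_{\omega_1}^{2^{i_1}}\cdots g_{\omega_\ell}^{2^{i_\ell}}\in\mathbb F_Q^N$$

vanish at $P$. Each of these vectors lies in a space (7), and at least one of them is nonzero.

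**The cover.** Choose a root in each component of the base graph. A vertex of the cover is a pair $(v,[y])$, where:

- $v$ is a base vertex;
- $y$ is an edge set whose boundary modulo two is $v$ plus the root of its component;
- $[y]$ is the class of $y$ modulo invisible sets.

For each base edge $g$ from an $X$-vertex $v$ to a $Y$-vertex $v'$, include an edge from $(v,[y])$ to $(v',[y+g])$. The cover is $|\mathcal C|$-regular.

The base graph has at most $2^{Nm}$ vertices. A class $[y]$ is determined by $N\sum_{i\le\ell}\binom mi\le Nm^\ell$ bits. Hence the cover has at most $2^{2Nm^\ell}\le k$ vertices.

**The vectors.** Let $L=\rho/(2\varepsilon)$, which is an integer. For $j=1,\dots,L$, independently draw a uniform coordinate $P_j$, a uniform flat $F_j\subseteq\Gamma$ of codimension $\ell$, and a fair bit $\eta_j$. Define

$$\chi(y)=\sum_{j=1}^L\eta_j\,|y_{P_j}\cap F_j|\pmod2.$$

This function is additive in $y$ and vanishes on invisible sets. Assign to $(v,[y])$ the random variable $(-1)^{\chi(y)}$. It is a unit vector in the $L^2$ space of a finite probability space.

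Write $\pi(y)=\Pr_{P,F}[\,|y_P\cap F|\text{ is odd}\,]$. Independence gives

$$\mathbb E(-1)^{\chi(y)}=(1-\pi(y))^L. \tag{8}$$

A single edge has $\pi(g)=\varepsilon$. Every edge of the cover therefore has squared length

$$\sigma^2=2\big(1-(1-\varepsilon)^L\big)\in[\rho-\rho^2/4,\ \rho].$$

The difference vector of the edge over $g$ that starts at $(v,[y])$ is

$$D=(-1)^{\chi(y)}\big((-1)^{\chi(g)}-1\big).$$

Let $D'$ belong to another edge, with data $g'$ and $y'$. It suffices to prove $|\langle D,D'\rangle|\le3\rho^2/4$.

Suppose first that $g\ne g'$. A random flat contains two given distinct points with probability at most $\varepsilon^2$. By (a), it contains both $g(P)$ and $g'(P)$ with probability at most $\varepsilon^2+\zeta\varepsilon$. A union bound over pairs of indices gives

$$|\langle D,D'\rangle|\le4\Pr[\chi(g)=\chi(g')=1]\le L^2\varepsilon^2+2L\varepsilon(\varepsilon+\zeta)\le3\rho^2/4.$$

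Suppose next that $g=g'$. Then $y''=y+y'$ is even and is not invisible. Since $\varepsilon n/2\le\epsilon_1$, property (b), Lemma 6 and (4) give

$$\pi(y'')\ge(1-\zeta)\varepsilon n/2\ge\varepsilon n/4,\qquad\pi(y''+g)\ge\pi(y'')-\varepsilon\ge\varepsilon n/8.$$

By (8),

$$|\langle D,D'\rangle|=2\big|(1-\pi(y''))^L-(1-\pi(y''+g))^L\big|\le2e^{-\rho n/16}\le2e^{-2/\rho}\le3\rho^2/4.$$

The cover is thus a $\rho$-system. Finally, place as many copies as fit within $k$ vertices in mutually orthogonal spaces. Together they have at least $k/2$ vertices, and hence at least $k|\mathcal C|/4$ edges. $\square$

The code $\mathcal C=\mathbb F_Q$ of length one is robust for every $b$. Since $n=O(\rho^{-2})$ and $\ell=O(\log(1/\rho))$, Lemma 7 already proves part (ii) of Theorem 3.

### A.3 Robust codes of constant rate

Part (i) needs arbitrarily long robust codes over a fixed field. Products twisted by Frobenius, as in (7), were studied by Randriambololona (2013). Expander codes (Sipser and Spielman, 1996) with multiplication properties appear in Dinur et al. (2025), Kopparty and Tamo (2026), and Gay and Jeronimo (2026). The last of these builds on earlier constructions by determinant sections. The version needed here is proved in full, and no priority is claimed for the existence of such codes.

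Fix $r\ge3$. Let $G_r$ be the group of upper unitriangular $\mathbb Z\times\mathbb Z$ matrices $Z$ over $\mathbb F_Q$ with $Z_{i+3,c+3}=Z_{i,c}$. Two matrices are identified if they agree wherever $c-i\le r$. The coordinates

$$z_{i,d}=Z_{i,i+d},\qquad i\in\mathbb Z/3,\quad1\le d\le r,$$

identify $G_r$ with $\mathbb F_Q^{3r}$. For $j\in\{0,1,2\}$, let $U_j$ be the subgroup of matrices

$$u_j(a)=I+a\sum_{c\equiv j\ (\mathrm{mod}\ 3)}E_{c-1,c},\qquad a\in\mathbb F_Q,$$

where the $E_{i,c}$ are matrix units. Right multiplication by $u_j(a)$ adds $a$ times column $c-1$ to column $c$, for every $c\equiv j$.

Give $z_{i,d}$ *weight* $d$. Order the monomials by the following rules:

1. Smaller ordinary degree comes first.
2. At equal degree, the larger sum of $d^2$ over the factors comes first.
3. Remaining ties are broken lexicographically.

The first monomial of a polynomial is its *leading* monomial. This total order respects multiplication, so leading monomials multiply.

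**Lemma 8.** *Let $j\in\{0,1,2\}$, and let $S$ be a set of variables $z_{i,d}$ with $d\ge3$. There is a polynomial $f_{j,S}$ over $\mathbb F_2$ such that:*

- *it is homogeneous in weight, with leading monomial $\prod_{z\in S}z$;*
- *$f_{j,S}(Zu_{j'}(a))$ is constant in $a$ if $j'\ne j$, and has degree at most $12$ in $a$ if $j'=j$.*

*Proof.* Partition $S$ into twelve classes according to $i\bmod3$ and $d\bmod4$. Consider a nonempty class, with second indices $d_1<\dots<d_s$. Choose $i_1\in\{j-3,j-2,j-1\}$ with the residue of the class, and put

$$i_t=i_1-3(t-1),\qquad c_t=i_t+d_t.$$

Since $d_1\ge3$ and $d_{t+1}-d_t\ge4$, we have $i_s<\dots<i_1<j\le c_1<\dots<c_s$.

Let $W=\{j,j+1,\dots,c_s\}$. Take the minor of $Z$ with columns $W$ and rows

$$\{i_1,\dots,i_s\}\cup\big(W\setminus\{c_1,\dots,c_s\}\big).$$

It is well defined because $c_s-i_s\le r$. It is homogeneous because the weight of each nonzero term is the sum of the column indices minus the sum of the row indices.

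Column operations inside $W$ preserve the minor. The only operation that brings in a column from outside $W$ adds a multiple of column $j-1$ to column $j$. The minor is therefore invariant under $U_{j'}$ for $j'\ne j$, and has degree at most one along $U_j$.

None of the columns $c_t$ contains a diagonal entry in the selected rows. Every term thus has degree at least $s$, with equality exactly when all other columns contribute their diagonal entry $1$. The part of degree $s$ is consequently $\det(Z_{i_t,c_{t'}})_{t,t'}$.

Both $-i_t$ and $c_t$ increase strictly. By the rearrangement inequality, the identity is the unique permutation $\varpi$ that maximizes $\sum_t(c_{\varpi(t)}-i_t)^2$. The leading monomial is therefore $\prod_tZ_{i_t,c_t}$, the product of the variables in the class.

Let $f_{j,S}$ be the product of these minors over the nonempty classes, with $f_{j,\emptyset}=1$. $\square$

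**Lemma 9.** *Let $h=\lceil\log_2(72n\ell/\zeta)\rceil$ and $b=16^\ell h$. There is an unbounded sequence $N_3\le N_4\le\cdots$, with $N_{r+1}\le Q^3N_r$, such that for every $r$ there is a robust code of length $N_r$ and dimension at least $Q^{-6}N_r$.*

*Proof.* **Coloring the binary digits.** We first find a coloring $\psi:\mathbb Z/b\to\{0,1,2\}$ with the following property.

$(*)$ For every color $j$ and all shifts $i_1,\dots,i_\ell$, there is a cyclic interval of $h$ positions $t$ on which $\psi(t-i_1),\dots,\psi(t-i_\ell)$ all differ from $j$.

Split $\mathbb Z/b$ into $K=16^\ell$ consecutive blocks of length $h$, and color the blocks independently and uniformly. Given the shifts, let $\mathcal D\subseteq\mathbb Z/K$ consist of the numbers $-\lfloor i_s/h\rfloor$ and $-\lfloor i_s/h\rfloor-1$ for $s\le\ell$. It suffices that some translate of $\mathcal D$ contain no block of color $j$.

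Since $|\mathcal D|\le2\ell$, a greedy choice gives at least $K/(4\ell^2)$ disjoint translates. Each avoids color $j$ with probability at least $(2/3)^{2\ell}\ge3^{-\ell}$, independently of the others. There are at most $3K^\ell$ choices of $(j,\mathcal D)$. The total failure probability is therefore at most

$$3K^\ell\exp\!\big(-K/(4\ell^23^\ell)\big),$$

which is less than one for $\ell\ge6$. Fix a coloring that satisfies $(*)$.

**Dimension.** For arbitrary sets $S_0,\dots,S_{b-1}$ as in Lemma 8, form the polynomial

$$\prod_{t=0}^{b-1}\big(f_{\psi(t),S_t}\big)^{2^t}. \tag{9}$$

It is homogeneous in weight. In its leading monomial, the variable $z$ has exponent $\sum_t2^t\mathbf 1[z\in S_t]<Q$. There are $Q^{3r-6}$ such polynomials, and their leading monomials are distinct.

They are linearly independent as functions on $G_r$. To see this, take a nontrivial linear combination, and consider the polynomials of largest weight that occur in it. The first of their leading monomials has a nonzero coefficient in the combination, and all its exponents are below $Q$. Now reduce modulo the relations $z^Q=z$. Each monomial either stays unchanged or strictly loses weight, so this coefficient survives. A nonzero polynomial with all exponents below $Q$ defines a nonzero function.

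Let $H_r=\langle U_0,U_1,U_2\rangle$ and $N_r=|H_r|$. The span of (9) has dimension $Q^{-6}|G_r|$, and it embeds in the direct sum of its restrictions to the cosets $ZH_r$. Some restriction therefore has dimension at least $Q^{-6}N_r$. Let $\mathcal C$ be that restriction, and identify its coordinates with $H_r$. It contains the all-ones word.

**Lengths.** Truncation maps $H_{r+1}$ onto $H_r$ with a kernel of size at most $Q^3$. The element $u=u_0(1)u_1(1)u_2(1)$ has ones throughout its first superdiagonal. Hence $u^{2^t}-I=(u-I)^{2^t}\ne0$ whenever $2^t\le r$. The order of $u$ is a power of two, so $N_r>r$.

**Zeros on a line.** Call a coset $ZU_j$ a *line*, and parametrize it by $a\mapsto Zu_j(a)$. By Lemma 8, the restriction to this line of a word in (7) is a linear combination of functions

$$\prod_{t\in\mathbb Z/b}\big(a^{2^t}\big)^{e_t},\qquad0\le e_t\le12n\ell.$$

Moreover, $e_t=0$ unless $\psi(t-i_s)=j$ for some $s$. By $(*)$, all these functions have $e_t=0$ on one common cyclic interval of length $h$.

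Raising the word to a power of two preserves its zeros and rotates the positions $t$. Rotate this interval to $\{b-h,\dots,b-1\}$. The result is a polynomial in $a$ of degree at most $12n\ell\,2^{b-h}\le\zeta Q/6$. Thus, on every line, the word either vanishes identically or vanishes on at most a $\zeta/6$ fraction of the points.

**Expansion.** The following local-to-global argument is of the kind used by Fannes et al. (1992), Ershov and Jaikin-Zapirain (2010), and Kaufman and Oppenheim (2018). Let $\Pi_j$ be the orthogonal projection on $L^2(H_r)$ that averages over the lines of type $j$. Put $\mathcal L_j=I-\Pi_j$ and $\mathcal L=\mathcal L_0+\mathcal L_1+\mathcal L_2$.

Any two subgroups $U_j,U_{j'}$ generate a copy of the $3\times3$ unitriangular group. Write $x,y$ for its superdiagonal entries and $z$ for its corner entry. The two types of cosets are labeled by $(y,z)$ and $(x,z-xy)$. Their incidence graph is therefore the incidence graph of points and nonvertical lines in $\mathbb F_Q^2$.

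Two distinct points share one such line if their first coordinates differ, and none otherwise. It follows that the adjacency matrix $\mathsf A$ has the simple eigenvalue $Q$, and all its other eigenvalues are at most $\sqrt Q$. On each coset of $\langle U_j,U_{j'}\rangle$, the operator $\Pi_j+\Pi_{j'}$ has the same nonzero eigenvalues as the Gram matrix $I+\mathsf A/Q$ of the normalized line indicators. Every nonzero eigenvalue of $\mathcal L_j+\mathcal L_{j'}$ is thus at least $1-Q^{-1/2}$. Since $Q\ge16$,

$$\mathcal L^2=\sum_{j<j'}(\mathcal L_j+\mathcal L_{j'})^2-\mathcal L\succeq(1-2Q^{-1/2})\mathcal L\succeq\tfrac12\mathcal L.$$

The kernel of $\mathcal L$ consists of the constants, because the $U_j$ generate $H_r$.

**Distance.** Let $\Sigma$ be the support of a nonzero word in (7), and let $\mu=|\Sigma|/N_r$. The bound on lines gives $\langle\mathbf 1_\Sigma,\mathcal L_j\mathbf 1_\Sigma\rangle\le\zeta\mu/6$ for each $j$. Hence

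$$\tfrac12\mu(1-\mu)\le\langle\mathbf 1_\Sigma,\mathcal L\mathbf 1_\Sigma\rangle\le\tfrac12\zeta\mu.$$

Thus $1-\mu\le\zeta$, and $\mathcal C$ is robust. $\square$

To prove part (i) of Theorem 3, take the largest $r$ with $2N_rm^\ell\le\log_2k$. It exists for all sufficiently large $k$, and it satisfies $N_r>\log_2k/(2Q^3m^\ell)$. The code of Lemma 9 then has

$$\log_2|\mathcal C|\ge Q^{-6}N_r\ge\frac{\log_2k}{2Q^9m^\ell}.$$

Since $b=n^8h=\rho^{-O(1)}$ and $m^\ell=\exp(O(\log^2(1/\rho)))$, the denominator is at most $\exp(\rho^{-A})$ for an absolute constant $A$. Lemma 7 completes the proof. $\square$

## B Proof of Theorem 4

Choose a power of two $\rho\in(\phi^2/80,\phi^2/40]$, and take the system of Theorem 3(i). Set

$$\Delta=5\alpha,\qquad\theta=\Delta/\sigma,\qquad\tau=\phi\alpha.$$

Since $\alpha\le\rho/6$ and $\sigma^2\ge3\rho/4$, we have $\theta^2\le\rho$. Let $\mathcal H$ contain the distributions $q_v=\mathcal N(\theta x_v,I)$, with further Gaussians added if needed to reach size $k$. For $e=(u,v)$, put $(p_e,p'_e)=(q_u,q_v)$.

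By (3), $\|q_u-q_v\|_1\ge\Delta/2>2\alpha$. Both distributions belong to $\mathcal H$, so (as1) holds for every $C$.

For $e'=(u',v')$, expanding the exponential in (3) gives

$$\mathbb E_\gamma[w_ew_{e'}]=\sum_{i\ge1}\frac{\theta^{2i}}{i!}\big\langle x_v^{\otimes i}-x_u^{\otimes i},\ x_{v'}^{\otimes i}-x_{u'}^{\otimes i}\big\rangle.$$

The first term is $\Delta^2\langle\xi_e,\xi_{e'}\rangle$. For the other terms, use

$$\|x_v^{\otimes i}-x_u^{\otimes i}\|^2=2\big(1-(1-\sigma^2/2)^i\big)\le i\sigma^2.$$

Their total absolute value is at most $\Delta^2(e^{\theta^2}-1)\le2\rho\Delta^2$. Hence (as2) holds with $B=2\Delta^2$. For $e\ne e'$,

$$|\mathbb E_\gamma[w_ew_{e'}]|\le3\rho\Delta^2=75\rho\alpha^2\le2\tau^2,$$

which is (as3).

A $\phi$-separating family has an arc to every $e\in E$, because $\phi\|q_u-q_v\|_1\ge\phi\Delta/2\ge2\tau$. By Lemma 1, each test has at most $25/\phi^2$ out-neighbors, so the family has at least $\phi^2|E|/25$ members. By Lemma 2, an accurate algorithm makes at least $\phi^2|E|/75$ queries.

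Both quantities are at least $\phi^2k^{1+\delta_0}/300$. This exceeds $k^{1+\delta_0/2}$ for large $k$, so the theorem holds with $\delta=\delta_0/2$. $\square$

## C Proof of Theorem 5

Set $R=50s^3$, $\theta=1/(4R)$ and $b=3R^2$. Choose a power of two $\rho\in(1/(8R^2),1/(4R^2)]$. Then

$$(b/\rho)^{A\log_2(1/\rho)}=\exp(O(\ln^2s))\le\log_2k$$

when $c$ is small enough. Theorem 3(ii) gives a system with $|E|\ge2^{3R^2}k/4$.

Let $\mathcal H$ contain the Gaussians $q_v$, padded to size $k$, and use the comparisons (5). Put $C=s$, $\alpha=s^{-7}$ and $\tau=2^{-s}$. We have $1/(14R^2)\le\Delta\le1$, so $\alpha\le\Delta/5$ for large $s$. Also $\beta\le\Delta/(100s)$.

**Condition (as1).** By (5), both $\|p_e-q_u\|_1$ and $\|p'_e-q_v\|_1$ are at most $2\beta$. If one output satisfied (1) for both inputs, the triangle inequality would give

$$\|q_u-q_v\|_1\le2(2\beta+2s\beta+\alpha)\le0.48\,\Delta.$$

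This contradicts (3).

**Condition (as2).** The mean of $q_v$ is $\theta x_u+\Delta\xi_e$. Therefore

$$w_e=\int\Lambda_{\theta x_u+t\xi_e}\,d\nu(t),\qquad\nu=\frac{\delta_\Delta-\delta_0-\kappa}{1+\beta},$$

where $\delta_t$ here denotes the point mass at $t$. The measure $\nu$ is supported on $[-R,R]$, has total variation at most $2$, and annihilates all polynomials of degree at most $s$. By (3),

$$\mathbb E_\gamma[w_ew_{e'}]=\iint e^{\Psi(t,t')}\,d\nu(t)\,d\nu(t'),\qquad\Psi(t,t')=\langle\theta x_u+t\xi_e,\ \theta x_{u'}+t'\xi_{e'}\rangle.$$

Since $|\Psi|\le(R+1)^2$, condition (as2) holds with $B=4e^{(R+1)^2}$.

**Condition (as3).** For $e\ne e'$, we have $|\Psi|\le\theta^2+2\theta R+\rho R^2<1$. For $i\le s$, the function $\Psi^i$ has degree at most $s$ in $t$, so it integrates to zero. Taylor's theorem now gives

$$|\mathbb E_\gamma[w_ew_{e'}]|\le\frac{11}{(s+1)!}\le2\cdot4^{-s}=2\tau^2\qquad\text{for }s\ge8.$$

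By Lemma 2, the number of queries is at least

$$\frac{2\tau^2|E|}{3B}\ge\frac{2^{3R^2-2s}}{24\,e^{(R+1)^2}}\,k\ge2^sk.\qquad\square$$
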